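\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}

\begin{document}
\begin{frontmatter}
\title{Steplengths alone can make stochastic gradient methods converge linearly without interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study single-sample stochastic gradient methods for sums of $N$ functions with $L$-Lipschitz gradients. The direction is never modified; only a nonnegative steplength is chosen, from the sampled index and stored information. We give three rules showing that this suffices for linear convergence without interpolation. Under random reshuffling, the first converges linearly on every strongly convex sum whose component gradients at the solution span the space. We bound its complexity for nonconvex and Polyak--{\L}ojasiewicz (PL) functions. When noise dominates and the dimension is of order $N$, no sampling order and no steplengths in $[0,2/L]$ improve the worst-case PL bound by more than a logarithmic factor. For convex components and under the same spanning condition, the second rule has a local complexity that is additive in $N$ and the condition number. The third uses cyclic sampling and keeps all steplengths within a factor $1\pm\sqrt\alpha$ of a small constant $\alpha$, yet equally spaced iterates converge linearly to the exact solution. It applies to strongly convex $C^2$ sums under a controllability condition, which almost every quadratic sum with $N\ge2$ satisfies in any dimension. An example shows that this condition cannot be dropped.
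\end{abstract}

\begin{keyword}
finite-sum minimization\sep steplength selection\sep stochastic trust-region methods\sep variance reduction\sep lower bounds
\end{keyword}
\end{frontmatter}

\section{Introduction}
The subject of this paper is the finite-sum problem
\begin{equation}\label{pb}
\min_{x\in\R^n} f(x)=\avg f_i(x),\qquad N\ge2,
\end{equation}
and the Stochastic Gradient (SG) iteration
\begin{equation}\label{sg}
x_{k+1}=x_k-\mu_kg_k,\qquad g_k=\nabla f_{i_k}(x_k),\qquad \mu_k\ge0.
\end{equation}
Interpolation means that every $\nabla f_i$ vanishes at the solution $x_*$. Without it, a constant steplength stalls at a noise floor and the usual diminishing steplengths converge sublinearly. Linear convergence is normally recovered by changing the direction or enlarging the batch.

Bellavia, Morini and Yousefi \cite{BMY} follow another route. They keep the direction and the batch size, avoid function values, full gradients and diminishing steplengths, and put all further information into the scalar $\mu_k$. In their framework TRishBB, the steplength depends on the current sample through the trust-region rule of \cite{CSS}. It depends on the past through a Barzilai--Borwein (BB) formula, which may use an accumulated gradient or an accumulated Fisher matrix. Their theorems give convergence to a neighbourhood.

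We ask whether that neighbourhood is intrinsic to methods of the form \eqref{sg}. For nondegenerate problems it is not. The vectors $\nabla f_i(x_*)$ sum to zero, so near $x_*$ the steps of an epoch nearly cancel. If these vectors span $\R^n$, all the steps can be shortened drastically, each by its own factor, without changing their sum. This reduces the variance and leaves every direction unchanged. If they do not span, the Hessian can still carry a small change of the steplengths into the missing directions. This second mechanism gives exact convergence along equally spaced iterates with steplengths that do not diminish.

After a discussion of earlier work, Section~\ref{S2} describes three rules and Section~\ref{S3} proves their convergence. Section~\ref{S4} gives lower bounds valid for all sampling orders, and Section~\ref{S5} lists what remains open. Technical proofs are in the appendices.

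\paragraph{\textbf{Notations}}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $s_+=\max\{s,0\}$, and $A^\dagger$ for the pseudoinverse of $A$. The symbols $\E_t$ and $\E_k$ denote expectations conditional on the history before epoch $t$ and iteration $k$, respectively.

\subsection{Related works and motivations}
With a constant steplength, linear convergence of \eqref{sg} is tied to growth conditions that imply interpolation \cite{SL,CV}. SVRG \cite{SVRG} and SAGA \cite{SAGA} correct the direction, and the linear rate for stochastic BB steplengths in \cite{Tan} rests on the SVRG direction. For regularized linear models, SDCA \cite{SDCA} moves along single data vectors, with coefficients of either sign. Recent work on optimized schedules for SG \cite{BZZ,BZ,GS} concerns steplengths fixed in advance.

Choosing or weighting the samples is known to help when the solution is available. Iterative machine teaching \cite{Liu} obtains linear convergence from a teacher who knows $x_*$, and the idealized Polyak steplength \cite{Gower} uses the values $f_i(x_*)$. Weights based on alignment with a validation gradient appear in \cite{Ren}, and weights that match the full gradient appear in \cite{Kill}. Our first rule uses the matching idea, with the aim of making the steps short.

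The closest complexity results concern the sampling order. Random reshuffling finds an $\epsilon$-stationary point in $O(N\epsilon^{-2}+\sqrt N\sigma\epsilon^{-3})$ iterations, where $\sigma^2$ is the gradient variance \cite{MKR}. Greedy orders improve the dependence on $N$ in low dimension \cite{GraB}. Rajput, Lee and Papailiopoulos \cite{RLP} show that orders with exponential convergence exist in dimension one. Lower bounds for arbitrary permutations and a constant steplength are proved in \cite{RLP,CLY}.

To our knowledge, the rules below are the first to give linear convergence of \eqref{sg} on general nondegenerate sums without interpolation or knowledge of the solution. Our lower bounds allow the steplengths to vary and to be chosen with full knowledge of the problem.

\section{New Stochastic Gradient Algorithms}\label{S2}
All three algorithms have the form \eqref{sg}. They evaluate one component gradient per iteration, at the current iterate, and no function values. The relevant measure of nondegeneracy for the first two is
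\begin{equation}\label{rho}
r(x)=\min_{\|w\|=1}\avg|w^T\nabla f_i(x)|,\qquad
\rho=\inf_{x\in\R^n}\big(r(x)+\|\nabla f(x)\|\big).
\end{equation}
We have $r(x)>0$ exactly when the vectors $\nabla f_i(x)$ span $\R^n$, that is, when the empirical Fisher matrix $\frac1N\sum_i\nabla f_i(x)\nabla f_i(x)^T$ is nonsingular. Below, $L$ is a Lipschitz constant of every $\nabla f_i$. When $f$ has a PL or strong convexity constant $c\le L$, we set $\kappa=L/c$.

\subsection{Minimum-variance steplengths}
An epoch consists of $N$ iterations in which each index is used once. We write $x^t=x_{tN}$. Epoch $0$ fills a table of gradients and may use any steplengths. The later epochs follow Algorithm~\ref{A1}, with $\eta_0=1/(60L)$.

\begin{algorithm}[h]
\caption{(Epoch $t\ge1$)}\label{A1}
\begin{algorithmic}[1]
\STATE Let $y_i=\nabla f_i(\phi_i)$ be the gradients computed in epoch $t-1$. Set
\[\bar y=\avg y_i,\qquad D_t^2=\avg\|\phi_i-x^t\|^2,\qquad G_t=\|\bar y\|+2LD_t.\]
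\STATE Find weights $d$ that solve
\begin{equation}\label{qp}
V_t^2=\min\Big\{\avg d_i^2\|y_i\|^2:\ \avg d_iy_i=\bar y,\ \ d\in[0,1]^N\Big\}.
\end{equation}
\STATE Set $\eta_t=\min\big\{\eta_{t-1},\,G_t/\big(60L\sqrt{G_t^2+V_t^2/N}\big)\big\}$, or $\eta_t=\eta_{t-1}$ if $G_t=0$.
\STATE Take $N$ steps \eqref{sg} in a uniformly random order, with $\mu_k=\eta_td_{i_k}/N$.
\end{algorithmic}
\end{algorithm}

Problem \eqref{qp} is feasible, since $d=(1,\dots,1)$ satisfies the constraints. The step solves the trust-region subproblem of \cite{BMY} with model Hessian $(N/\eta_t)I$ and the sample-specific radius $\eta_td_{i_k}\|g_k\|/N$. The only input is $L$. The extra cost is the table and one convex quadratic program per epoch.

\subsection{Tracking steplengths}
Algorithm~\ref{A2} uses independent sampling and $O(n)$ extra operations per iteration. An auxiliary vector $z_k$ follows the SAGA update, and $x_{k+1}$ is the point closest to $z_k$ on the ray from $x_k$ along $-g_k$. This combines the half-space projections of \cite{LL} with error feedback \cite{SK,GKMR}. We start from $z_0=x_0$ and $y_i=\nabla f_i(x_0)$, which takes one preliminary pass with zero steplengths.

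\begin{algorithm}[h]
\caption{(Iteration $k$, parameter $\eta>0$)}\label{A2}
\begin{algorithmic}[1]
\STATE Draw $i_k$ uniformly and compute $g_k=\nabla f_{i_k}(x_k)$.
\STATE Take the step \eqref{sg} with $\mu_k=\big(g_k^T(x_k-z_k)\big)_+/\|g_k\|^2$, or $\mu_k=0$ if $g_k=0$.
\STATE Set $v_k=g_k-y_{i_k}+\frac1N\sum_iy_i$ and $z_{k+1}=z_k-\eta v_k$. Replace $y_{i_k}$ by $g_k$.
\end{algorithmic}
\end{algorithm}

\subsection{Nearly constant steplengths}
If $x_k\to x_*$ and $\nabla f_i(x_*)\neq0$, the steplengths used with $f_i$ must vanish. With non-diminishing steplengths one can therefore only ask that a subsequence converge. Algorithm~\ref{A3} achieves this in the cyclic order $i_k=1+(k\bmod N)$. Given $\alpha\in(0,1)$, set
\[\tau=\frac{\log(72\kappa)}{nc},\qquad B=\Big\lceil\frac{\tau}{N\alpha}\Big\rceil,\qquad P=nBN+1.\]
A \emph{segment} with control $u\in\R^{n\times N}$ consists of $P$ iterations. The first has steplength $\alpha$. The others form $n$ blocks of $BN$ iterations, and in block $p$ the component $f_i$ is used with steplength $\alpha(1+u_{p,i})$. A \emph{rest} consists of $\lceil\log(1/\alpha)\rceil$ segments with $u=0$.

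\begin{algorithm}[h]
\caption{(Parameter $\alpha$)}\label{A3}
\begin{algorithmic}[1]
\STATE Perform a rest. For each of the $nN$ coordinate vectors $e_l$ of $\R^{n\times N}$, run a segment with $u=\sqrt\alpha\,e_l$, store its displacement divided by $\sqrt\alpha$ as column $l$ of $\widehat J$, and perform a rest.
\STATE Let $z_0$ be the current iterate and set $w_1=\dots=w_N=0\in\R^n$.
\FOR{$s=0,1,\dots$}
\STATE For $j=1,\dots,N$, run a segment with $u=\widehat J^\dagger w_j$ and call its endpoint $X_{s,j}$.
\STATE Let $v_s$ be the mean of the stochastic gradients evaluated at $X_{s,1},\dots,X_{s,N}$.
\STATE Set $z_{s+1}=z_s-v_s/L$ and add $z_{s+1}-X_{s,j}$ to $w_j$ for every $j$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Since $P\equiv1\pmod N$, the gradients in line 5 belong to $N$ distinct components. The last of them is the first gradient of the next segment. Its steplength does not depend on the control, so it is available in time. The update of $w_j$ is a form of iterative learning control \cite{AKM}.

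\section{Convergence Analysis}\label{S3}
We use the following assumptions. The second and third are conditions of \cite{BMY}, written for single samples.

\begin{assumption}\label{as1}
Each $\nabla f_i$ is $L$-Lipschitz, and $f_*=\inf f$ is finite.
\end{assumption}
\begin{assumption}\label{as2}
For all $x$, $\frac1N\sum_i\|\nabla f_i(x)\|^2\le M_1+M_2\|\nabla f(x)\|^2$.
\end{assumption}
\begin{assumption}\label{as3}
For some $c\in(0,L]$ and all $x$, $2c(f(x)-f_*)\le\|\nabla f(x)\|^2$.
\end{assumption}

\subsection{Analysis with Random Reshuffling}
Expectations here are conditional on epoch $0$. For $\epsilon\ge0$ with $\max\{\rho,\epsilon\}>0$, define
\[\Lambda_\epsilon=N+\sqrt N\Big(\sqrt{M_2}+\frac{\sqrt{M_1}}{\max\{\rho,\epsilon\}}\Big),\qquad
\Psi_t=f(x^t)-f_*+5\eta_{t-1}L^2D_t^2.\]
If epoch $0$ uses zero steplengths, then $\Psi_1=f(x_0)-f_*$. Let $K_\epsilon$ be the first $t\ge1$ with $\|\nabla f(x^t)\|\le\epsilon$. The corresponding number of iterations is $T_\epsilon=NK_\epsilon$.

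\begin{lemma}\label{L1}
Under Assumptions~\ref{as1} and~\ref{as2}, Algorithm~\ref{A1} satisfies
\begin{equation}\label{desc}
\E_t[\Psi_{t+1}]\le\Psi_t-\tfrac14\eta_t\|\nabla f(x^t)\|^2-\tfrac34\eta_{t-1}L^2D_t^2 .
\end{equation}
Moreover, if $\|\nabla f(x^s)\|\ge\epsilon$ for $1\le s\le t$, then $\eta_t\ge N/(120L\Lambda_\epsilon)$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{B1}.
\end{proof}

\begin{theorem}\label{T1}
Under Assumptions~\ref{as1}--\ref{as3}, Algorithm~\ref{A1} satisfies, for all $\epsilon>0$,
\begin{equation}\label{plc}
\E[T_\epsilon]\le2N+240\,\kappa\Lambda_\epsilon\Big(1+\big(\log(2L\Psi_1/\epsilon^2)\big)_+\Big).
\end{equation}
If $\rho>0$, then for all $t\ge1$
\begin{equation}\label{lin}
\E[f(x^t)]-f_*\le\E[\Psi_t]\le\Big(1-\frac{N}{240\,\kappa\Lambda_0}\Big)^{t-1}\Psi_1 .
\end{equation}
In particular, suppose only that Assumption~\ref{as1} holds, $f$ is strongly convex and the vectors $\nabla f_i(x_*)$ span $\R^n$. Then $\E\|x_k-x_*\|^2\to0$ R-linearly from every starting point.
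\end{theorem}
\begin{proof}
Since $c\eta_t\le1/60$, inequality \eqref{desc} and Assumption~\ref{as3} give $\E_t[\Psi_{t+1}]\le(1-c\eta_t/2)\Psi_t$. If $\rho>0$, Lemma~\ref{L1} applies with $\epsilon=0$ and gives \eqref{lin}.

For $\epsilon>0$, put $a=N/(240\kappa\Lambda_\epsilon)$. On the event $\{K_\epsilon>t\}$ we have $c\eta_t/2\ge a$ and $\Psi_t\ge\|\nabla f(x^t)\|^2/(2L)\ge\epsilon^2/(2L)$. Hence, for $t\ge1$,
\[\mathbb P[K_\epsilon>t]\le\min\big\{1,(2L\Psi_1/\epsilon^2)e^{-a(t-1)}\big\}.\]
Summing over $t$ and comparing with an integral yields \eqref{plc}.

For the last claim, let $f$ be $c$-strongly convex and $s=\|x-x_*\|$, so that $\|\nabla f(x)\|\ge cs$. Assumption~\ref{as3} holds, and Assumption~\ref{as2} holds with $M_1=\frac2N\sum_i\|\nabla f_i(x_*)\|^2$ and $M_2=2\kappa^2$. Further,
\[r(x)+\|\nabla f(x)\|\ge(r(x_*)-Ls)_++cs\ge r(x_*)/\kappa,\]
so $\rho>0$. Every iterate of epoch $t-1$ is within $\sqrt ND_t$ of $x^t$. Both $D_t^2$ and $\|x^t-x_*\|^2$ are at most a constant times $\Psi_t$, and the claim follows from \eqref{lin}.
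\end{proof}

\begin{theorem}\label{T2}
Under Assumptions~\ref{as1} and~\ref{as2}, Algorithm~\ref{A1} satisfies, for all $\epsilon>0$,
\[\E[T_\epsilon]\le N+480\,L\Psi_1\Lambda_\epsilon\,\epsilon^{-2}.\]
\end{theorem}
\begin{proof}
By Lemma~\ref{L1}, for $1\le t<K_\epsilon$ the nonnegative quantity $\Psi_t$ decreases in conditional expectation by at least $N\epsilon^2/(480L\Lambda_\epsilon)$. Summing over $t$ bounds $\E[K_\epsilon-1]$ by $480L\Psi_1\Lambda_\epsilon/(N\epsilon^2)$.
\end{proof}

For $\rho=0$ this is the order $\epsilon^{-3}$ of tuned random reshuffling. For $\rho>0$ it is the deterministic order $\epsilon^{-2}$. The algorithm does not need to know which case occurs.

\subsection{Analysis with Independent Sampling}
The bound \eqref{plc} contains the product $N\kappa$. Near the solution, Algorithm~\ref{A2} separates these two factors, as SAGA does. Let $r_*=r(x_*)$ and $\sigma_*^2=\frac1N\sum_i\|\nabla f_i(x_*)\|^2$.

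\begin{assumption}\label{as4}
Each $f_i$ is convex, $f$ is $c$-strongly convex and $r_*>0$. The parameter is $\eta=\theta/(24L)$, where $0<\theta\le r_*^2/(25\sigma_*^2)$.
\end{assumption}

With $y_i$ the table at the start of iteration $k$, define
\[W_k=\|z_k-x_*\|^2+\frac12\|x_k-z_k\|^2+\frac{\eta}{3L}\sum_{i=1}^N\|y_i-\nabla f_i(x_*)\|^2,\]
and let $q=1-1/\max\{2N,48\kappa/\theta\}$.

\begin{lemma}\label{L2}
Under Assumptions~\ref{as1} and~\ref{as4}, Algorithm~\ref{A2} satisfies $\E_k[W_{k+1}]\le qW_k$ whenever $\|x_k-x_*\|\le r_*/(4L)$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{B2}.
\end{proof}

\begin{theorem}\label{T3}
Let Assumptions~\ref{as1} and~\ref{as4} hold, let $\delta\in(0,1)$, and suppose that $\|x_0-x_*\|^2\le\delta r_*^2/(48L^2(1+N\theta))$. There is an event $\mathcal A$ of probability at least $1-\delta$ such that Algorithm~\ref{A2} satisfies
\[\E\big[\|x_k-x_*\|^2\mathbf 1_{\mathcal A}\big]\le3(1+N\theta)\,q^k\|x_0-x_*\|^2\qquad\text{for all }k.\]
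\end{theorem}
\begin{proof}
We have $W_0\le(1+N\theta)\|x_0-x_*\|^2$, and $\|x_k-x_*\|^2\le3W_k$ by the Cauchy--Schwarz inequality. Let $\zeta$ be the first $k$ with $\|x_k-x_*\|>r_*/(4L)$, and let $\mathcal A=\{\zeta=\infty\}$. By Lemma~\ref{L2}, $W_{\min\{k,\zeta\}}$ is a nonnegative supermartingale. Hence $\mathbb P[\zeta<\infty]\le48L^2W_0/r_*^2\le\delta$. The same lemma gives $\E[W_k\mathbf 1_{\{\zeta\ge k\}}]\le q^kW_0$.
\end{proof}

With the largest admissible $\theta$, this bound halves every $O(N+\kappa\sigma_*^2/r_*^2)$ iterations. By Theorem~\ref{T1}, Algorithm~\ref{A1} can supply the starting point.

\subsection{Analysis with Nearly Constant Steplengths}
The spanning condition requires $N>n$. The next assumption is weaker and allows any dimension.

\begin{assumption}\label{as5}
Each $f_i$ is $C^2$ and $f$ is $c$-strongly convex. No eigenvector of $H=\nabla^2f(x_*)$ is orthogonal to all the vectors $a_i=\nabla f_i(x_*)$.
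\end{assumption}

The last condition is the controllability test of Hautus \cite{Hautus}. It holds for almost every strongly convex quadratic sum with $N\ge2$. Indeed, $H$ has simple eigenvalues almost everywhere. For fixed Hessians, the linear terms of the $f_i$ map linearly onto the space $\{\sum_ia_i=0\}$, and each of the $n$ eigenvectors excludes only a proper subspace of it.

\begin{theorem}\label{T4}
Let Assumptions~\ref{as1} and~\ref{as5} hold and let $x_0\in\R^n$. There are $\alpha_0,C>0$, depending on the problem and on $x_0$, such that for all $\alpha\le\alpha_0$ Algorithm~\ref{A3} satisfies
\[|\mu_k-\alpha|\le\alpha^{3/2}\ \text{ for all }k,\qquad
\|X_{s,j}-x_*\|\le C\alpha\Big(1-\frac1{2\kappa}\Big)^s\ \text{ for all }s,j.\]
In particular, $x_P,x_{2P},x_{3P},\dots$ converge R-linearly to $x_*$.
\end{theorem}
\begin{proof}
Let $\Phi_i(x,u)$ be the endpoint of a segment that starts at $x$ with index $i$ and control $u$. Lemma~\ref{LA2} describes its limit $\Phi$ as $\alpha\to0$ and shows that $J=\partial_u\Phi(x_*,0)$ is onto.

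Fix a ball centred at $x_*$ that contains $x_0$. On this ball, the lemma gives $\|\Phi_i(x,0)-x_*\|\le\|x-x_*\|/72+O(\alpha)$. So every rest that starts in the ball ends within $O(\alpha)$ of $x_*$. From such a point $x$,
\[\Phi_i(x,\sqrt\alpha\,e_l)-x=\Phi(x_*,\sqrt\alpha\,e_l)-x_*+O(\alpha)=\sqrt\alpha\,(Je_l+o(1)).\]
Thus each probing segment ends in the ball and $\widehat J\to J$. Since $J$ is onto, $\widehat J^\dagger\to J^\dagger$ and $JJ^\dagger=I$.

The $j$-th segment of line 4 starts with the same index for every $s$. Let $\Gamma_j(x,w)$ be its endpoint as a function of the starting point and of $w=w_j$. By Lemma~\ref{LA2}, there is $R_0>0$ such that, for all small $\alpha$,
\begin{equation}\label{jac}
\|\partial_x\Gamma_j\|\le\frac1{36\kappa},\quad\|\partial_w\Gamma_j-I\|\le\frac1{36\kappa}\qquad\text{if }\|x-x_*\|,\|w\|\le R_0 .
\end{equation}
Put $\lambda=1-1/(2\kappa)\ge1/2$, $X_{0,0}=z_0$ and $X_{s+1,0}=X_{s,N}$. We prove by induction that
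\begin{equation}\label{ind}
\|z_s-x_*\|\le R\lambda^s,\qquad\|X_{s,j}-z_s\|\le\frac{R\lambda^s}{2\kappa}\quad(1\le j\le N).
\end{equation}
For $s=0$ the controls vanish, so \eqref{ind} holds with some $R=O(\alpha)$. Take $\alpha$ so small that $5\kappa R\le R_0$, and assume \eqref{ind} up to $s$. The vector $v_s$ contains one gradient of each component, so $\|v_s-\nabla f(z_s)\|\le LR\lambda^s/(2\kappa)$. Therefore
\[\|z_{s+1}-x_*\|\le(1-1/\kappa)R\lambda^s+R\lambda^s/(2\kappa)=R\lambda^{s+1}.\]
The increment $z_{s+1}-X_{s,j}$ of $w_j$ has norm at most $\frac52R\lambda^s$. Summing the increments gives $\|w_j\|\le5\kappa R$.

Now argue by induction on $j$. The points $X_{s+1,j-1}$ and $X_{s,j-1}$ are within $\frac32R\lambda^s$ and $3R\lambda^s$ of $x_*$, respectively. Compare the values of $\Gamma_j$ in rounds $s+1$ and $s$. By \eqref{jac} and the mean value inequality,
\begin{align*}
\|X_{s+1,j}-z_{s+1}\|&\le\frac{\|X_{s+1,j-1}-X_{s,j-1}\|+\|z_{s+1}-X_{s,j}\|}{36\kappa}\\
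&\le\frac{7R\lambda^s}{36\kappa}\le\frac{R\lambda^{s+1}}{2\kappa}.
\end{align*}
This proves \eqref{ind}, and with it the bound on $X_{s,j}$. The controls have size $\sqrt\alpha$ in line 1 and $O(\alpha)$ afterwards, which gives the bound on $\mu_k$.
\end{proof}

\section{Lower Bounds}\label{S4}
In this section the indices and the steplengths may be chosen with full knowledge of the problem.

\subsection{Optimality of Algorithm~\ref{A1} when noise dominates}
\begin{theorem}\label{T5}
There is an absolute constant $C$ with the following property. Let $N$ be a multiple of $12$, and let $L,c,\sigma,\gamma>0$ satisfy $\kappa\ge C$ and $\sigma\ge C\sqrt N\gamma$. There are a problem \eqref{pb} with $n=N/6+1$ and a point $x_0$ such that:
\begin{itemize}
\item[(i)] Assumptions~\ref{as1}--\ref{as3} hold with $M_1=\sigma^2$ and $M_2=1$, and moreover $\rho\ge\gamma$ and $f(x_0)-f_*\le2\gamma^2/c$;
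\item[(ii)] for all indices $i_k$ and all $\mu_k\in[0,2/L]$, we have $\|\nabla f(x_k)\|>\gamma$ whenever $k<\kappa\sqrt N\sigma/(C\gamma)$.
\end{itemize}
\end{theorem}

For the class of problems with $\rho\ge\rho_0$, take $\gamma=\max\{\rho_0,\epsilon\}$. In the regime of the theorem, $\Lambda_\epsilon=O(\sqrt N\sigma/\gamma)$, so \eqref{plc} is optimal up to the logarithm. If $\rho_0\le\epsilon$, Theorem~\ref{T2} is optimal there up to a constant.

\begin{proof}
Let $m=N/6$. By Kashin's theorem \cite{Kashin}, \cite[Lecture 4]{Ball}, there are an absolute constant $c_K>0$ and an orthogonal matrix $U$ such that
\[\|w\|_1+\|U^Tw\|_1\ge c_K\sqrt m\,\|w\|\qquad\text{for all }w\in\R^m.\]
We first build a normalized problem with parameters $0<\lambda\le1/100$ and $S>\max\{3000,10/c_K\}\sqrt m$.

\smallskip\noindent\textsc{The problem.}
Fix a smooth $\psi$ with $\psi(0)=0$, $0\le\psi'\le2$ and $\psi=1$ on $[1,\infty)$. For $x=(u,v)\in\R^m\times\R$, let
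\[f(u,v)=\tfrac\lambda2v^2+\tfrac12\|u\|^2+60\,\psi(\|u\|^2)(1+\cos v),\qquad x_0=(0,2/\lambda).\]
Put $s_j=e_j-\frac1m(1,\dots,1)^T$. The components are $f(x)+a^Tx$, where $a$ ranges over the $6m$ vectors
\[\big(Ss_j\pm\tfrac S{10}e_j,\,0\big),\qquad\big(Ss_j\pm\tfrac S{10}Ue_j,\,0\big),\qquad\big(Ss_j,\,\pm1\big),\qquad1\le j\le m.\]
These vectors sum to zero, and their $u$-parts have norm between $0.6S$ and $1.1S$. So Assumption~\ref{as2} holds with $M_1=2S^2$ and $M_2=1$. The Hessians are bounded by an absolute constant $L_0\ge2000$. Apply $|A+A'|+|A-A'|\ge2|A'|$ to each $\pm$ pair. For a unit vector $(w,w')$, the average in the definition of $r(x)$ is then at least
\[\frac{S}{30m}\big(\|w\|_1+\|U^Tw\|_1\big)+\frac{|w'|}3\ge\frac13 .\]
Hence $\rho\ge1/3$. Next,
\[\nabla_uf=\omega u\ \text{ with }\omega=\omega(x)\in[1,500],\qquad\partial_vf=\lambda v-60\,\psi(\|u\|^2)\sin v.\]
Since $\psi(\|u\|^2)\le2\min\{\|u\|,\|u\|^2\}$, we obtain $\|u\|\le\|\nabla f\|$, $\lambda|v|\le121\|\nabla f\|$ and $0\le f\le10^4\|\nabla f\|^2/\lambda$. Thus the PL condition holds with constant $\lambda/(2\cdot10^4)$, and $\|\nabla f\|\ge1/121$ whenever $v\ge1/\lambda$.

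Consider any run with $\mu_k\le2/L_0\le10^{-3}$. Call $k$ \emph{inner} if $\|u_k\|<1$, and \emph{outer} otherwise. Let $\tau_0=6\sqrt m/S<1/500$.

\smallskip\noindent\textsc{Claim 1.} \emph{If $k<k'\le k+m/2$ are inner, then $\sum_{k\le l<k'}\mu_l\le\tau_0$.}

Unrolling the iteration gives $u_{k'}=\pi_0u_k-\sum_l\nu_la_l^u$. Here $\pi_0\in[0,1]$, $a_l^u$ is the $u$-part of the vector used at step $l$, and $\nu_l=\mu_l\prod_{l<p<k'}(1-\mu_p\omega_p)\ge0$. Let $b_j$ be the sum of the $\nu_l$ whose vector involves $s_j$, and let $\nu=\sum_jb_j$. The vector $b$ has at most $m/2$ nonzero entries, so $\nu^2\le m\|b\|^2/2$ and
\[\Big\|\sum_jb_js_j\Big\|^2=\|b\|^2-\nu^2/m\ge\|b\|^2/2.\]
The terms in $\pm e_j$ and those in $\pm Ue_j$ each contribute a vector of norm at most $S\|b\|/10$. Hence
\[2\ge\Big\|\sum_l\nu_la_l^u\Big\|\ge\frac{S\|b\|}2\ge\frac{S\nu}{\sqrt{2m}},\]
and $\nu\le\tau_0/2$. On the other hand, with $h=\sum_l\mu_l$, the bound $\omega_p\le500$ and a telescoping sum give
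\[\nu\ge\frac{1-\prod_l(1-500\mu_l)}{500}\ge\frac{1-e^{-500h}}{500}\ge\frac12\min\Big\{h,\frac1{500}\Big\}.\]
Since $\tau_0<1/500$, it follows that $h\le\tau_0$.

\smallskip\noindent\textsc{Claim 2.} \emph{If $k$ is inner, $\mu_k>\tau_0$ and $k'$ is the next inner index, then $\sum_{k<l<k'}\mu_l\ge\mu_k/5$.}

We have $\mu_kS>6\sqrt2$, so $\|u_{k+1}\|\ge0.6\mu_kS-1\ge R$, where $R=0.4\mu_kS$. At step $l$ the quantity $\min\{\|u_l\|,R\}$ decreases by at most $\mu_l(500R+1.1S)\le1.3S\mu_l$. By index $k'$ it must have decreased by $R-1\ge0.28\mu_kS$, which proves the claim.

\smallskip\noindent\textsc{Crossing the barriers.}
The interval $[1/\lambda,2/\lambda]$ contains at least $1/(10\lambda)$ disjoint intervals $Z=[z,z+2\pi/3]$ on which $\sin v\ge1/2$. If $v_k\in Z$, then
\[v_k-v_{k+1}\le3\mu_k\ \text{ for inner }k,\qquad v_k-v_{k+1}\le-27\mu_k\ \text{ for outer }k.\]
Suppose that $v_k$ falls below $z$, for the first time at $k_2$. Let $k_1-1$ be the last earlier index with $v\ge z+2\pi/3$. Then $v_{k_1}\ge z+2\pi/3-0.063>z+2$, and $v_k\in Z$ for $k_1\le k<k_2$.

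Split this range into consecutive groups of at most $m/2$ indices. By Claim 1, the inner steplengths not exceeding $\tau_0$ sum to at most $2\tau_0$ in each group. By Claim 2, each longer inner step is cancelled by the outer steps that follow it, except possibly the last one. Therefore
\[2\le6\tau_0\Big(\frac{2(k_2-k_1)}m+1\Big)+0.003,\]
which gives $k_2-k_1\ge m/(12\tau_0)=S\sqrt m/72$. The ranges belonging to different intervals $Z$ are disjoint. So $v_k\ge1/\lambda$ for all $k<S\sqrt m/(720\lambda)$.

\smallskip\noindent\textsc{Scaling.}
Replace $f_i(x)$ by $\beta_1f_i(\beta_2x)$, where $\beta_1\beta_2=122\gamma$ and $\beta_1\beta_2^2=L/L_0$. Choose $\lambda=2\cdot10^4L_0/\kappa$ and $S=\sigma/(122\sqrt2\,\gamma)$, which are admissible when $C$ is large. The initial gap is $2\beta_1/\lambda\le2\gamma^2/c$. The other statements follow from the bounds above.
\end{proof}

\subsection{A problem on which linear convergence is impossible}
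The controllability condition cannot be removed from Theorem~\ref{T4}, even for two strongly convex quadratics.

\begin{theorem}\label{T6}
Let $f_\pm(u,v)=\frac12u^2+2v^2\pm u(1+v)$, so that $x_*=0$ and one may take $L=5$. From $x_0=(1,0)$, every run of \eqref{sg} with $\mu_k\in[0,1/5]$ satisfies $\|x_k-x_*\|\ge1/(96(k+1))$ for all $k$.
\end{theorem}
\begin{proof}
Let $\varphi=u^2-2v-v^2$. Direct expansion shows that a step of length $\mu$ on $f_\pm$ changes $\varphi$ into
\[\varphi^+=(1-4\mu)\varphi+2\mu u^2+4\mu v^2+\mu^2\big[(1+v)^2-16v^2\pm2u(1-3v)\big].\]
We have $(1+v)^2\ge\frac12-v^2$, $2|u|\le\frac14+4u^2$ and $6|uv|\le3u^2+3v^2$. So the bracket is at least $\frac14-7u^2-20v^2$. For $\mu\le1/5$ it follows that $\varphi^+\ge(1-4\mu)\varphi+\mu^2/4$. Hence $\varphi\ge a>0$ implies $\varphi^+\ge a-16a^2$, and induction gives $\varphi(x_k)\ge1/(32(k+1))$. Finally, $\varphi(x)\le3\|x\|$ when $\|x\|\le1$.
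\end{proof}

\section{Conclusion}\label{S5}
The noise floor is not forced by the use of the raw stochastic gradient as the direction. On strongly convex sums with a nonsingular empirical Fisher matrix at the solution, a sample-dependent scalar gives linear convergence. Under cyclic sampling and a weaker controllability condition, a small modulation of a constant steplength gives linear convergence along equally spaced iterates.

The rules are not proposed as practical substitutes for SAGA. All of them store at least $N$ vectors, and the admissible $\alpha$ in Theorem~\ref{T4} may be very small. We do not know whether the term $N\kappa$ in \eqref{plc} can be avoided globally, or whether the lower bounds persist for unbounded steplengths. It is also open whether Theorem~\ref{T4} has an analogue under random sampling.

\appendix
\renewcommand{\thesection}{\Alph{section}}
\section{Some intermediate results}
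\begin{lemma}\label{LA1}
Let $\hat r=\min_{\|w\|=1}\frac1N\sum_i|w^Ty_i|$ and $\hat\sigma^2=\frac1N\sum_i\|y_i\|^2$. In \eqref{qp}, $V_t=0$ if $\bar y=0$, and otherwise $V_t\le2\hat\sigma\|\bar y\|/(\hat r+\|\bar y\|)$.
\end{lemma}
\begin{proof}
If $\bar y=0$, take $d=0$. Otherwise let $p=2\|\bar y\|/(\hat r+\|\bar y\|)$. If $p\ge1$, take $d=(1,\dots,1)$. If $p<1$, it suffices to show that $\bar y$ lies in the compact convex set $\{\frac1N\sum_id_iy_i:d\in[0,p]^N\}$. Let $w$ be a unit vector and $s=w^T\bar y\le\|\bar y\|$. The support function of the set at $w$ equals
\[\frac pN\sum_i(w^Ty_i)_+=\frac p2\Big(\frac1N\sum_i|w^Ty_i|+s\Big)\ge\|\bar y\|\,\frac{\hat r+s}{\hat r+\|\bar y\|}\ge s.\]
So no hyperplane strictly separates $\bar y$ from the set.
\end{proof}

\begin{lemma}\label{LA2}
Let Assumptions~\ref{as1} and~\ref{as5} hold, and let $\Phi_i$ be the segment maps of Algorithm~\ref{A3}. There is a $C^1$ map $\Phi$, independent of $\alpha$, such that $\Phi_i-\Phi=O(\alpha)$ and $D\Phi_i\to D\Phi$ as $\alpha\to0$, uniformly on bounded sets. Moreover,
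\[\|\Phi(x,0)-x_*\|\le\frac{\|x-x_*\|}{72\kappa},\qquad\|\partial_x\Phi(x_*,0)\|\le\frac1{72\kappa},\]
and $J=\partial_u\Phi(x_*,0)$ is onto.
\end{lemma}
\begin{proof}
Let $F_p(\xi,u)=\frac1N\sum_i(1+u_{p,i})\nabla f_i(\xi)$. Define $\Phi(x,u)$ by starting at $x$ and following $\dot\xi=-F_p(\xi,u)$ for time $\tau$, for $p=1,\dots,n$ in turn.

Any $N$ consecutive steps in block $p$ map $\xi$ to $\xi-N\alpha F_p(\xi,u)+O(\alpha^2)$. The Hessians are uniformly continuous on bounded sets. By the chain rule, the Jacobian of this map in $(\xi,u)$ therefore differs from that of $\xi-N\alpha F_p$ by $o(\alpha)$, uniformly on such sets. Also, $BN\alpha=\tau+O(\alpha)$, and the first step of a segment is $O(\alpha)$-close to the identity in $C^1$. So the segment and its Jacobian are Euler schemes for the differential equation and its variational equation, with local errors $O(\alpha^2)$ and $o(\alpha)$ over $O(1/\alpha)$ steps. The discrete Gronwall inequality gives the two approximation statements.

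For $u=0$ the equation is the gradient flow of $f$, which contracts distances by $e^{-cn\tau}=1/(72\kappa)$ in time $n\tau$. This proves both inequalities. With $A=e^{-\tau H}$, the variational equation at $(x_*,0)$ gives
\[Ju=-H^{-1}(I-A)\sum_{p=1}^nA^{n-p}\avg u_{p,i}a_i .\]
The matrix $H^{-1}(I-A)$ is invertible. By the Cayley--Hamilton theorem, the span of the vectors $A^pa_i$, $0\le p<n$, is invariant under the symmetric matrix $A$. If this span were proper, its orthogonal complement would contain an eigenvector of $A$. That vector would be an eigenvector of $H$ orthogonal to every $a_i$, contrary to Assumption~\ref{as5}.
\end{proof}

\section{Proofs from Section~\ref{S3}}
\subsection{\textsc{Proof of Lemma~\ref{L1}}}\label{B1}
\begin{proof}
We drop the index $t$ from $\eta,D,G,V$. Write $\beta=1/60$, $\nabla=\nabla f(x^t)$ and $\xi_j=x_{tN+j}$. Line 3 of the algorithm ensures
\begin{equation}\label{eta}
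L\eta\le\beta,\qquad L^2\eta^2\big(\|\bar y\|^2+V^2/N\big)\le\beta^2G^2.
\end{equation}
Let $S_j$ be the sum of $d_iy_i$ over the first $j$ indices of the epoch. These vectors have mean $\bar y$ and mean square $V^2$. Sampling without replacement gives
\[\E_t\|S_j\|^2=jV^2+\frac{j(j-1)}{N(N-1)}\big(N^2\|\bar y\|^2-NV^2\big)\le N^2\big(\|\bar y\|^2+V^2/N\big).\]
Let $Q^2=\frac1N\sum_{j<N}\|\xi_j-x^t\|^2$. The mean of $\|g_k-y_{i_k}\|$ over the epoch is at most $L(Q+D)$. Since $0\le d_i\le1$,
\begin{equation}\label{path}
\big\|\xi_j-x^t+\tfrac\eta NS_j\big\|\le\eta L(Q+D),\qquad0\le j\le N.
\end{equation}
Minkowski's inequality, \eqref{eta} and $LD\le G/2$ now yield
\[L\big(\E_tQ^2\big)^{1/2}\le\frac{\beta G+\beta LD}{1-\beta}\le2\beta G.\]
Since $S_N=N\bar y$, inequality \eqref{path} also gives $D_{t+1}\le Q+\eta\|\bar y\|+\beta(Q+D)$. Hence $L(\E_tD_{t+1}^2)^{1/2}\le4\beta G$.

By \eqref{path} and $\|\bar y-\nabla\|\le LD$, we can write $x^{t+1}=x^t-\eta(\nabla+e)$ with $\|e\|\le L(2D+Q)$. As $\eta\le1/L$, smoothness gives $f(x^{t+1})\le f(x^t)-\frac\eta2\|\nabla\|^2+\frac\eta2\|e\|^2$. Therefore
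\[\E_t[\Psi_{t+1}]\le f(x^t)-f_*-\tfrac\eta2\|\nabla\|^2+4\eta L^2D^2+84\eta\beta^2G^2 .\]
We have $G^2\le(\|\nabla\|+3LD)^2\le10(\|\nabla\|^2+L^2D^2)$ and $840\beta^2\le1/4$. Together with $\eta_t\le\eta_{t-1}$, this proves \eqref{desc}.

For the second statement, suppose $G>0$ and $\|\nabla\|\ge\epsilon$. In the notation of Lemma~\ref{LA1}, Lipschitz continuity gives
\[\hat r+G\ge\max\big\{r(x^t)+\|\nabla\|,\,2LD\big\},\qquad\hat\sigma\le\sqrt{M_1}+\sqrt{M_2}\,\|\nabla\|+LD.\]
Let $\chi=\sqrt{M_2}+\sqrt{M_1}/\max\{\rho,\epsilon\}$. Since $\|\bar y\|\le G$, Lemma~\ref{LA1} gives $V/G\le2\hat\sigma/(\hat r+G)\le2\chi+1$. The second entry of the minimum in line 3 is thus at least
\[\frac1{120L(1+\chi/\sqrt N)}=\frac N{120L\Lambda_\epsilon}.\]
The same bound holds for $\eta_0$, and the claim follows by induction.
\end{proof}

\subsection{\textsc{Proof of Lemma~\ref{L2}}}\label{B2}
\begin{proof}
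Write $e_k=x_k-z_k$, $F=f(x_k)-f_*$ and $Y_k=\frac1N\sum_i\|y_i-\nabla f_i(x_*)\|^2$. The vectors $\nabla f_i(x_*)$ sum to zero, so $\frac1N\sum_i(e_k^T\nabla f_i(x_*))_+\ge r_*\|e_k\|/2$. Since $L\|x_k-x_*\|\le r_*/4\le\sigma_*/4$, it follows that
\[\E_k(e_k^Tg_k)_+\ge r_*\|e_k\|/4,\qquad\E_k\|g_k\|^2\le(5\sigma_*/4)^2.\]
By the Cauchy--Schwarz inequality,
\[\E_k\|x_{k+1}-z_k\|^2=\|e_k\|^2-\E_k\frac{(e_k^Tg_k)_+^2}{\|g_k\|^2}\le(1-\theta)\|e_k\|^2 .\]
The rest follows the analysis of error feedback with variance reduction \cite{SK,GKMR}. Since $e_{k+1}=x_{k+1}-z_k+\eta v_k$, Young's inequality gives
\begin{equation}\label{e1}
\E_k\|e_{k+1}\|^2\le\big(1-\tfrac\theta2\big)\|e_k\|^2+\tfrac{3\eta^2}\theta\E_k\|v_k\|^2 .
\end{equation}
Use strong convexity, together with $\nabla f(x_k)^Te_k\le F/2+L\|e_k\|^2$ and $\|x_k-x_*\|^2\ge\frac12\|z_k-x_*\|^2-\|e_k\|^2$. This gives
\[\nabla f(x_k)^T(z_k-x_*)\ge\tfrac F2+\tfrac c4\|z_k-x_*\|^2-\tfrac{3L}2\|e_k\|^2.\]
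As $\E_kv_k=\nabla f(x_k)$ and $3\eta L=\theta/8$, we obtain
\begin{equation}\label{e2}
\E_k\|z_{k+1}-x_*\|^2\le\big(1-\tfrac{\eta c}2\big)\|z_k-x_*\|^2-\eta F+\tfrac\theta8\|e_k\|^2+\eta^2\E_k\|v_k\|^2 .
\end{equation}
Convexity and smoothness of the components give $\frac1N\sum_i\|\nabla f_i(x_k)-\nabla f_i(x_*)\|^2\le2LF$. Hence
\begin{equation}\label{e3}
\E_k\|v_k\|^2\le4LF+2Y_k,\qquad\E_kY_{k+1}\le\big(1-\tfrac1N\big)Y_k+\tfrac{2L}NF.
\end{equation}
Add \eqref{e2}, half of \eqref{e1}, and $N\eta/(3L)$ times the second inequality in \eqref{e3}. The coefficient of $\E_k\|v_k\|^2$ is at most $2\eta^2/\theta=\eta/(12L)$. After the first inequality in \eqref{e3} is applied, the coefficient of $F$ is $-\eta+\eta/3+2\eta/3=0$. The three terms of $W_k$ are multiplied by $1-\theta/(48\kappa)$, $1-\theta/4$ and $1-1/(2N)$, each of which is at most $q$.
\end{proof}

\begin{thebibliography}{99}
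\bibitem{BMY} S. Bellavia, B. Morini, M. Yousefi, Fully stochastic trust-region methods with Barzilai-Borwein steplengths, arXiv:2412.12180.
\bibitem{CSS} F. E. Curtis, K. Scheinberg, R. Shi, A stochastic trust region algorithm based on careful step normalization, INFORMS J. Optim. 1 (2019).
\bibitem{SL} M. Schmidt, N. Le Roux, Fast convergence of stochastic gradient descent under a strong growth condition, arXiv:1308.6370.
\bibitem{CV} V. Cevher, B. C. V\~u, On the linear convergence of the stochastic gradient method with constant step-size, Optim. Lett. 13 (2019).
\bibitem{SVRG} R. Johnson, T. Zhang, Accelerating stochastic gradient descent using predictive variance reduction, NeurIPS, 2013.
\bibitem{SAGA} A. Defazio, F. Bach, S. Lacoste-Julien, SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives, NeurIPS, 2014.
\bibitem{Tan} C. Tan, S. Ma, Y.-H. Dai, Y. Qian, Barzilai-Borwein step size for stochastic gradient descent, NeurIPS, 2016.
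\bibitem{SDCA} S. Shalev-Shwartz, T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, J. Mach. Learn. Res. 14 (2013).
\bibitem{BZZ} L. Bai, Y. Zeng, B. Zhou, Generalization of silver stepsize schedule to stochastic optimization, arXiv:2511.21917.
\bibitem{BZ} L. Bai, B. Zhou, Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization, arXiv:2608.15035.
\bibitem{GS} B. Grimmer, Q. Shen, Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization, arXiv:2610.42048.
\bibitem{Liu} W. Liu et al., Iterative machine teaching, ICML, 2017.
\bibitem{Gower} R. M. Gower et al., Analysis of an idealized stochastic Polyak method and its application to black-box model distillation, preprint, 2025.
\bibitem{Ren} M. Ren, W. Zeng, B. Yang, R. Urtasun, Learning to reweight examples for robust deep learning, ICML, 2018.
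\bibitem{Kill} K. Killamsetty et al., GRAD-MATCH: gradient matching based data subset selection for efficient deep model training, ICML, 2021.
\bibitem{MKR} K. Mishchenko, A. Khaled, P. Richt\'arik, Random reshuffling: simple analysis with vast improvements, NeurIPS, 2020.
\bibitem{GraB} Y. Lu, W. Guo, C. De Sa, GraB: finding provably better data permutations than random reshuffling, NeurIPS, 2022.
\bibitem{RLP} S. Rajput, K. Lee, D. Papailiopoulos, Permutation-based SGD: is random optimal?, ICLR, 2022.
\bibitem{CLY} J. Cha, J. Lee, C. Yun, Tighter lower bounds for shuffling SGD: random permutations and beyond, ICML, 2023.
\bibitem{LL} D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: convergence rates and conditioning, Math. Oper. Res. 35 (2010).
\bibitem{SK} S. U. Stich, S. P. Karimireddy, The error-feedback framework: SGD with delayed gradients, J. Mach. Learn. Res. 21 (2020).
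\bibitem{GKMR} E. Gorbunov, D. Kovalev, D. Makarenko, P. Richt\'arik, Linearly converging error compensated SGD, NeurIPS, 2020.
\bibitem{AKM} S. Arimoto, S. Kawamura, F. Miyazaki, Bettering operation of robots by learning, J. Robotic Systems 1 (1984).
\bibitem{Hautus} M. L. J. Hautus, Controllability and observability conditions of linear autonomous systems, Indag. Math. 31 (1969).
\bibitem{Kashin} B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Math. USSR Izv. 11 (1977).
\bibitem{Ball} K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, Cambridge University Press, 1997.
\end{thebibliography}
\end{document}
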